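# Asymptotically optimal choice between a special and a kernel density estimate under strong mixing

Claude

*Autonomous unpublished manuscript*

**Summary.** A special density estimate is meant for a target class $T$, and a kernel estimate for all other densities. For independent data and small classes, DEVROYE (1989) showed how to choose between them so that the expected $L_1$ error is asymptotic to that of the appropriate estimate. With a different rule, we obtain this conclusion for stationary sequences whose strong mixing coefficients satisfy $\alpha(n)=o(n^{-1/2})$. We assume that $T$ and its complement are countable unions of setwise closed classes, and that the special estimate is bounded in $L_1$, with expected error at least of order $n^{-1/2}$ on $T$. The bandwidth is deterministic and tends to zero or, for kernels of finite order with enough moments, is any positive function of the data.

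The threshold is sharp when the special estimate is a regular moment estimate, such as the fitted normal density. Any universally consistent estimate that matches it on finitely dependent data has, for some sequence with $\alpha(n)\le an^{-1/2}$, an excess error of at least $(2a-o(1))n^{-1/2}$ infinitely often. For nonnegative kernels, our rule comes arbitrarily close to the constant $2a$.

*AMS subject classifications:* 62G07, 62G20, 60G10.

*Key words:* Density estimation, kernel estimate, model selection, asymptotic optimality, strong mixing, normal density.

## 1. Problem statement

We observe $X_1,\dots,X_n$ with common density $f$ on $\mathbb R^d$. We have an estimate $t_n$ built for a class $T$ and a general purpose estimate $g_n$. Write $\|\cdot\|$ for the $L_1$ norm and $R(f_n)=E\|f_n-f\|$. An estimate $f_n$ is *asymptotically optimal* if

$$R(f_n)\sim e_n,\qquad\text{where } e_n=\begin{cases}R(t_n),&f\in T,\\ R(g_n),&f\notin T.\end{cases}\tag{1}$$

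DEVROYE (1989) selects $t_n$ when it is within a distance $q_n$ of $g_n$. His Theorem 2 gives (1) for independent data and a kernel estimate with deterministic bandwidth. It requires that (i) $T$ be closed, (ii) $\sup_{f\in T}R(g_n)\le q_n\to0$, (iii) certain tail bounds for both estimates be $o(R(t_n))$, and (iv) $\|t_n\|$ be bounded. The proof rests on exponential inequalities for independent variables.

We ask how much dependence (1) can tolerate. The obstacle is that a stationary sequence can imitate another density throughout the sample with probability about $\alpha(n)$. A consistent estimate must follow the imitation, while a special estimate may be unaffected by it.

We give a rule, not using the mixing rate, whose probability of error on $T$ is essentially no larger than this under any polynomial mixing rate. For special estimates with error of order $n^{-1/2}$, and for the classes and kernel estimates of Section 2, it yields (1) whenever $\alpha(n)=o(n^{-1/2})$ (Theorem 1). The coefficients need not be summable, and joint densities need not exist. For independent data, a suitable block length recovers every case of Devroye's theorem. For regular moment estimates, Theorem 2 shows that no universally consistent method can replace $o$ by $O$, and finds the exact loss at the threshold.

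Later work on selection in $L_1$ has mostly sought oracle inequalities for independent data. These have leading factor 3 or 2 and a remainder at least of order $n^{-1/2}$ (DEVROYE and LUGOSI, 2001; BOUSQUET, KANE and MORAN, 2019), so they do not give (1). For dependent data, LERASLE (2011) obtains leading constant one in $L_2$, among projection estimates built from half the sample. He assumes $\beta$- or $\tau$-mixing at a polynomial rate faster than $n^{-3}$.

Several of our ingredients are known. The test applied to each block follows DEMBO and PERES (1994); see also DEVROYE and LUGOSI (2002), and ERMAKOV (2017) for the setwise topology. NOBEL (2006) extends such tests to dependent processes and uses majority votes of blocks; see also BOEKEN et al. (2026). LOVAS and TUKORA (2026) study the related median-of-means method under strong mixing.

The order of large deviation probabilities under polynomial mixing is known from RIO (2000), and its sharpness through rare long excursions from DEDECKER, GOUËZEL and MERLEVÈDE (2018). Recursive decoupling of the kind used in Lemma 1 appears in MERLEVÈDE, PELIGRAD and RIO (2011).

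We add three things: an asymmetric vote, which gives the exact constant; a lower bound for kernel estimates under strong mixing; and an imitation that leaves the special estimate undisturbed.

## 2. Definitions

Let $(X_i)_{i\in\mathbb Z}$ be strictly stationary, with marginal density $f$ and marginal law $\mu$. Put

$$\alpha(n)=\sup\big\{|P(E\cap E')-P(E)P(E')|:\ E\in\sigma(X_i,\,i\le0),\ E'\in\sigma(X_i,\,i\ge n)\big\},$$

and $\alpha(x)=\alpha(\lceil x\rceil)$ for real $x>0$. The sequence is *finitely dependent* if $\alpha(n)=0$ for some $n$. We assume throughout that $\|t_n\|,\|g_n\|\le\Gamma$ for a constant $\Gamma$. We do not require $t_n\in T$.

A kernel estimate has the form

$$g_n(x)=\frac1{nh^d}\sum_{i=1}^nK\Big(\frac{x-X_i}h\Big),\qquad K\in L_1,\quad\int K=1.$$

The *order* of $K$ is the least degree $k\ge1$ of a nonzero moment of $K$. We consider two types of kernel estimate.

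- **Type (a).** The kernel is arbitrary, and $h=h_n\to0$ is deterministic.
- **Type (b).** The kernel has finite order $k$ and $\int|y|^{2k}|K(y)|\,dy<\infty$. The bandwidth $h=H$ is any positive measurable function of the data.

Type (b) allows all compactly supported kernels and all nonnegative kernels with a finite fourth moment.

The *setwise topology* on densities is the weakest one that makes $u\mapsto\int_Bu$ continuous for every Borel set $B$. Call $T$ *admissible* if there are setwise closed classes $C_j$, possibly empty, with

$$T=C_1\cup C_3\cup\cdots,\qquad T^c=C_2\cup C_4\cup\cdots.$$

The complement of $C_j$ is a union of basic open sets, each defined by finitely many Borel sets. These are also open in $L_1$, which is separable, so countably many of them suffice. Hence there are Borel sets $B_1,B_2,\dots$ such that the pseudometric

$$\rho(\nu,\nu')=\sum_{i\ge1}2^{-i}|\nu(B_i)-\nu'(B_i)|$$

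satisfies $\rho(u,C_j)>0$ for every $j$ and every density $u\notin C_j$. Here densities are identified with their laws.

**The voting estimate.** Fix $0<\varepsilon<1/5$ and integers $m=m_n\to\infty$ with $2\le m\le\sqrt n$ for $n\ge4$. Form $N=\lfloor n/m\rfloor$ consecutive blocks of $m$ observations. A block with empirical measure $\nu$ votes for $T$ if the least $j$ with $\rho(\nu,C_j)\le1/\log m$ exists and is odd. Define

$$f_n=\begin{cases}t_n&\text{if at least }\varepsilon N\text{ blocks vote for }T,\\ g_n&\text{otherwise.}\end{cases}$$

Both $t_n$ and $g_n$ use the whole sample. Let $\pi_n$ be the probability of the wrong choice, that is, of $g_n$ when $f\in T$ and of $t_n$ when $f\notin T$. Both errors lie in $[0,1+\Gamma]$, so

$$|R(f_n)-e_n|\le(1+\Gamma)\pi_n.\tag2$$

## 3. The main theorems

**Lemma 1. The basic inequalities.** *Let $T$ be admissible, and let $\alpha(n)\le an^{-s}$ for some $a,s>0$.*

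*A. If $f\in T$, then $\pi_n\le\alpha((1-5\varepsilon)n)+O(n^{-2s})$.*

*B. If $f\notin T$, then $\pi_n\le r^2\alpha(n/(2r))+O(n^{-2s})$, where $r=\lceil5/\varepsilon\rceil$.*

*C. For independent data, $\pi_n\le e^{-n/m}$ for all large $n$.*

*If $T=C_1$, the bound in A is uniform over all such sequences with $f\in T$.*

**Proof.** Put $\sigma_j^2=j^{-1}\big(\tfrac14+2\sum_{i=1}^j\alpha(i)\big)=O(j^{-\min(s,1/2)})$. For one block and any Borel set $B$, we have $\operatorname{Var}\nu(B)\le\sigma_m^2$. Hence $E\rho(\nu,\mu)\le\sigma_m$.

Let $j_0$ be the least index with $f\in C_{j_0}$. For large $m$, we have $\rho(\mu,C_j)>2/\log m$ for all $j<j_0$. The block then finds the index $j_0$ whenever $\rho(\nu,\mu)\le1/\log m$. Its probability $p_m$ of a wrong vote is therefore at most $\sigma_m\log m$, which tends to zero.

For $0<\gamma\le1$, let $Q_n(\gamma)$ be the probability of at least $\gamma N$ wrong votes. The fraction of wrong votes has mean $p_m$ and variance at most $\sigma_N^2$. Since $N\ge\lfloor\sqrt n\rfloor$, Chebyshev's inequality gives an exponent $b>0$ such that

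$$Q_n(\gamma)=O(n^{-b})\quad\text{for every }\gamma.\tag3$$

Split the blocks into $r=\lceil5/\gamma\rceil$ consecutive groups of sizes $\lfloor N/r\rfloor$ or $\lceil N/r\rceil$. Call a group bad if it has at least $\gamma N/(2r)$ wrong votes. If at most two groups are bad, the number of wrong votes is at most $2\lceil N/r\rceil+\gamma N/2$, which is less than $\gamma N$ for large $n$.

Thus $\gamma N$ wrong votes force two nonadjacent groups to be bad. For large $n$, these are separated by at least $n/(2r)$ observations. Each group is bad with probability at most $Q_n(\gamma/(2r))$, so

$$Q_n(\gamma)\le r^2\Big\{Q_n\Big(\frac\gamma{2r}\Big)^2+\alpha\Big(\frac n{2r}\Big)\Big\}.\tag4$$

By (4), the exponent $b$ in (3) can be replaced by $\min(2b,s)$. After finitely many steps, (3) holds with $b=s$. One more use of (4), with $\gamma=\varepsilon$, proves B.

If $f\in T$ and $g_n$ is chosen, fewer than $\varepsilon N$ votes are right. So the first $\lceil2\varepsilon N\rceil$ blocks contain at least $\varepsilon N$ wrong votes, and so do the last $\lceil2\varepsilon N\rceil$. For large $n$, these two stretches are separated by at least $(1-5\varepsilon)n$ observations. Hence

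$$\pi_n\le Q_n(\varepsilon)^2+\alpha((1-5\varepsilon)n),$$

which proves A. When $j_0=1$, all constants above depend only on $a$, $s$, $\varepsilon$ and $(m_n)$. This gives the uniformity.

Finally, a wrong choice always needs at least $\varepsilon N$ wrong votes. For independent data and large $n$, it follows that $\pi_n\le2^Np_m^{\varepsilon N}\le e^{-2N}\le e^{-n/m}$. ∎

To use part B, we must know that $R(g_n)$ is not too small. This needs proof, because negative dependence can make an individual sample average much more accurate than $n^{-1/2}$. The following lemma is proved in the appendix.

**Lemma 2. A lower bound for the kernel estimate.** *If $\alpha(n)=O(n^{-1/2})$ and $g_n$ is of type (a) or (b), then $\sqrt n\,R(g_n)\to\infty$, whatever the density $f$.*

**Theorem 1. Asymptotic optimality.** *Let $T$ be admissible and $\|t_n\|,\|g_n\|\le\Gamma$. The voting estimate satisfies (1) in each of the following cases.*

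*A. $f\notin T$, $g_n$ is a kernel estimate of type (a) or (b), and $\alpha(n)=O(n^{-1/2})$.*

*B. For some $s>0$, $\alpha(n)=o(n^{-s})$ and $\liminf n^se_n>0$.*

*C. The data are independent and $e^{-n/m_n}=o(e_n)$.*

*In particular, with $g_n$ of type (a) or (b), (1) holds for every stationary sequence with a marginal density and $\alpha(n)=o(n^{-1/2})$, provided that $\liminf\sqrt n\,R(t_n)>0$ if $f\in T$.*

**The conditions of Theorem 1.** Closed $L_1$ balls are setwise closed, since $\|u-w\|=2\sup_B|\int_B(u-w)|$ for densities. Every $L_1$-open class is a countable union of such balls. Thus every setwise closed class is admissible, with $C_1=T$. This includes all classes closed, among densities, under weak convergence. It also includes the closed $L_1$ balls themselves and the densities on $[0,1]$ bounded by 2, which DEVROYE (1989) lists as outside the scope of his method.

Now suppose that Devroye's conditions (i)–(iv) hold. Jensen's inequality and (ii) give $\sup_{u\in T}\|K_{h_n}*u-u\|\le q_n$, where $K_h=h^{-d}K(\cdot/h)$. Let $u_i\in T$ converge weakly to a density $u$. For fixed $h$, we have $K_h*u_i\to K_h*u$ in $L_1$, because $x\mapsto K_h(\cdot-x)$ is a bounded continuous map into $L_1$. So $(u_i)$ is Cauchy in $L_1$, and $u\in T$ by (i). Hence $T$ is admissible.

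Condition (iii) requires $\exp(-nz_n^2/(32\|K\|^2))=o(R(t_n))$ on $T$ for some $0\le z_n\le q_n$. It therefore implies $e^{-nq_n^2}=o(R(t_n))$. Off $T$, we have the bound $R(g_n)\ge(528n)^{-1/2}$ for independent data and deterministic bandwidths, recalled in Devroye's proof. So part C applies when $m_n\le q_n^{-2}$ for large $n$. The conclusion of his theorem is thus obtained in all its cases, without his tail condition on $t_n$.

**Proof of Theorem 1.** We use (2). In case A, Lemma 1 gives $\pi_n=O(n^{-1/2})$, which is $o(e_n)$ by Lemma 2. In case B, Lemma 1 gives $\pi_n=o(n^{-s})=o(e_n)$. Case C follows from part C of Lemma 1. ∎

For setwise closed $T$, the uniformity in Lemma 1 also preserves worst-case rates. The largest errors of $f_n$ and of $t_n$, over all sequences with $f\in T$ and $\alpha(n)\le an^{-s}$, differ by $O(n^{-s})$.

## 4. The price of dependence

A *moment estimate* has the form $t_n=F\big(n^{-1}\sum_{i=1}^n\psi(X_i)\big)$, where $\psi:\mathbb R^d\to\mathbb R^p$ and $F$ are measurable and the values of $F$ are densities. Call it *regular at $f$* if:

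- $\int|\psi|^2f<\infty$, and $F(\theta)=f$ for $\theta=\int\psi f$;
- $F$ is differentiable at $\theta$ as a map into $L_1$;
- $\kappa=E\|F'(\theta)Z\|>0$, where $Z$ is centered normal with the covariance matrix of $\psi(X_1)$.

For independent data, $\sqrt n\,R(t_n)\to\kappa$. Let $\mathcal M(a,s)$ be the set of stationary sequences with marginal $f$ for which this limit still holds and $\alpha(n)\le an^{-s}$ for all $n$. On $\mathcal M(a,s)$, dependence costs the special estimate nothing.

**Theorem 2. The exact loss.** *Let $t_n$ be a moment estimate that is regular at $f$, and let $a,s>0$. Let $f_n^*$ be any estimate that is universally consistent, meaning that its expected $L_1$ error tends to zero for independent data from every density.*

*A. Some member of $\mathcal M(a,s)$ has $\limsup n^sR(f_n^*)\ge2a$.*

*B. Suppose also that $R(f_n^*)\sim R(t_n)$ for every finitely dependent member of $\mathcal M(a,1/2)$. Then some member of $\mathcal M(a,1/2)$ has*

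$$\limsup\sqrt n\,\big(R(f_n^*)-R(t_n)\big)\ge2a.$$

*C. If $f\in T$, $T$ is admissible and $g_n$ is a density, then for every member of $\mathcal M(a,s)$ the voting estimate satisfies*

$$\limsup n^s\,|R(f_n)-R(t_n)|\le2a(1-5\varepsilon)^{-s}.$$

For $s<1/2$, part A shows that even the rate of $t_n$ is lost. For $s=1/2$, part B shows that no universally consistent estimate matches $t_n$ throughout $\mathcal M(a,1/2)$, however small $a$ is. Since $\varepsilon$ is arbitrary, part C shows that $2a$ is the right constant in both statements whenever $g_n$ is a universally consistent density estimate and $t_n$ is consistent on $T$.

**Proof.** Part C follows from (2), with $\Gamma=1$, and Lemma 1. For A and B we construct a sequence.

*The imitating densities.* Lyapunov's theorem states that the range of a finite atomless vector measure is convex. Apply it repeatedly to $B\mapsto\int_B(1,\psi)f$. For each $j\ge2$, this partitions $\mathbb R^d$ into sets $B_{j,1},\dots,B_{j,j}$ of vector measure $(1,\theta)/j$. The densities $u_{j,b}=jf1_{B_{j,b}}$ satisfy

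$$\frac1j\sum_{b=1}^ju_{j,b}=f,\qquad\int\psi\,u_{j,b}=\theta,\qquad\|u_{j,b}-f\|=2-\frac2j.\tag5$$

*The parameters.* Write $\bar\alpha(x)=ax^{-s}$. For integers $n_2<n_3<\cdots$, put

$$L_j=\lfloor(1+1/s)n_j\rfloor,\qquad\lambda_j=(1-1/j)\,s\,a\,n_j^{-s-1}.$$

The convex function $\bar\alpha$ lies above its tangent at $n_j$, so

$$\lambda_j(L_j-k)_+\le(1-1/j)\bar\alpha(k)\qquad(k\ge1).\tag6$$

Also $\lambda_j(L_j-n_j)\sim\bar\alpha(n_j)$ and $\lambda_jL_j\le(1+s)\bar\alpha(n_j)$. Choose the $n_i$ successively, so large that $\lambda_i<1$, $L_i>n_i$, and $\lambda_iL_i\le2^{-i}\bar\alpha(L_j)/j$ for $2\le j<i$. Then

$$\sum_{i>j}\lambda_iL_i\le\bar\alpha(L_j)/j.\tag7$$

Further lower bounds on $n_j$ are imposed below.

*The sequence.* Independently for each level $j\ge2$ and time $i\in\mathbb Z$, mark the site $(j,i)$ with probability $\lambda_j$. Give each mark an independent uniform label in $\{1,\dots,j\}$. This mark is *active* at times $i,\dots,i+L_j-1$. By (7), almost surely only finitely many marks are active at any time.

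Given the marks and labels, draw the $X_t$ independently as follows. If no mark is active at time $t$, use $f$. Otherwise take the highest level $j$ with an active mark, and the latest active mark of that level. If its label is $b$, use $u_{j,b}$. The sequence is stationary, and its marginal density is $f$ by (5). Let $X^{(j)}$ be the finitely dependent sequence obtained in the same way from the levels below $j$.

*The mixing coefficients.* The families $(X_t)_{t\le0}$ and $(X_t)_{t\ge k}$ are conditionally independent given the contents $\mathcal S$ of the sites $(j,i)$ with $k-L_j<i\le0$. For events $E$ and $E'$ determined by the two families,

$$P(E\cap E')-P(E)P(E')=\operatorname{Cov}\big(P(E\mid\mathcal S),P(E'\mid\mathcal S)\big).$$

Both conditional probabilities lie in $[0,1]$ and are constant on the event that none of these sites is marked. The variance of each is therefore at most the probability that one of the sites is marked. By the Cauchy–Schwarz inequality,

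$$\alpha(k)\le\sum_j\lambda_j(L_j-k)_+.$$

Apply (6) and (7) to the first $j$ with $L_j>k$. This gives $\alpha(k)\le\bar\alpha(k)$.

*The special estimate.* By (5), the vectors $\psi(X_t)-\theta$ are independent and centered given the marks and labels. They thus form a stationary, square integrable martingale difference sequence, which is ergodic because it is mixing. The central limit theorem for such sequences (BILLINGSLEY, 1961) shows that $Z_n=n^{-1/2}\sum_{t=1}^n(\psi(X_t)-\theta)$ tends in law to $Z$. Moreover $E|Z_n|^2=E|Z|^2$.

Since $F$ is bounded in $L_1$ and differentiable at $\theta$, we have $\|F(y)-f\|\le c|y-\theta|$ for some $c$ and all $y$. The delta method and uniform integrability give $\sqrt n\,R(t_n)\to\kappa$. So our sequence belongs to $\mathcal M(a,s)$. By the same arguments, so does each $X^{(j)}$.

*The lower bound.* By consistency, we can take $n_j$ so large that $E\|f^*_{n_j}-u_{j,b}\|\le1/j$ for independent data from $u_{j,b}$, for all $b\le j$. In part B, we also require $\sqrt{n_j}\,R(f^*_{n_j})\ge\kappa-1/j$ under $X^{(j)}$. This is possible because $X^{(j)}$ depends only on the earlier choices.

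Let $n=n_j$. Let $E_j$ be the event that:

- level $j$ has a mark at one of the times $n-L_j+1,\dots,0$;
- level $j$ has no mark at the times $1,\dots,n$;
- no mark of a higher level is active at any of the times $1,\dots,n$.

These three requirements are independent, and the last two have probabilities tending to one. Hence $P(E_j)\sim\lambda_j(L_j-n)\sim\bar\alpha(n)$.

On $E_j$, a single mark governs the whole sample. Given the marks and labels, the sample is then independent with some density $u_{j,b}$. By (5), the conditional expectation of $\|f_n^*-f\|$ is at least $2-3/j$. This proves A.

Let $E_j'$ be the event that no mark of level $j$ or higher is active at any of the times $1,\dots,n$. It is disjoint from $E_j$, and $P(E_j')\ge1-2\sum_{i\ge j}\lambda_iL_i\to1$. Given $E_j'$, the sample has the law of a sample from $X^{(j)}$. Adding the contributions of the two events gives, in part B,

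$$\sqrt{n_j}\,R(f^*_{n_j})\ge2a+\kappa-o(1).\qquad∎$$

## 5. A case study: The normal density

Let $T$ be the class of normal densities on the line. Let $t_n$ be the normal density with the sample mean $\bar X$ and the sample variance, a zero variance being replaced by 1.

**Theorem 3. The normal class.** *Let $g_n$ be a kernel estimate of type (a) or (b).*

*A. The voting estimate satisfies (1) for every stationary sequence with a marginal density and $\alpha(n)=o(1/n)$.*

*B. It satisfies (1) when $\alpha(n)=o(n^{-1/2})$, provided that $\liminf\sqrt n\,R(t_n)>0$ if $f$ is normal.*

*C. If $g_n$ is universally consistent and $a>0$, no estimate satisfies (1) for all sequences that meet this proviso and have $\alpha(n)\le an^{-1/2}$.*

For a compactly supported kernel and independent data, part A covers the bandwidth $c\hat\sigma n^{-1/5}$, where $\hat\sigma$ is the sample standard deviation. Theorem 5 of DEVROYE (1989) treats this bandwidth for densities with $E|\hat\sigma-\sigma|=o(n^{-2/5})$. Here $f$ need not have any moments.

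**Proof.** A weak limit of normal laws is normal or degenerate, so $T$ is admissible. Part B follows from Theorem 1.

For A, it suffices by Theorem 1 to show that $\liminf nR(t_n)>0$ when $f$ is normal. Let $f$ have mean $\theta_1$. Comparing $t_n$ and $f$ on $(-\infty,\bar X]$ gives $\|t_n-f\|\ge c\min(1,|\bar X-\theta_1|)$ with $c>0$. The means of $X_1,\dots,X_n$ and of $X_2,\dots,X_{n+1}$ have the same law and differ by $(X_1-X_{n+1})/n$. Hence

$$2nE\min(1,|\bar X-\theta_1|)\ge P(|X_1-X_{n+1}|\ge1)\ge\tfrac12P(X_1>\theta_1+1)-\alpha(n).$$

The right side has a positive limit.

For C, note that $t_n$ is a moment estimate with $\psi(x)=(x,x^2)$, regular at every normal density. An estimate with the stated property would be universally consistent and would match $t_n$ throughout $\mathcal M(a,1/2)$. This contradicts part B of Theorem 2. ∎

## 6. Appendix: The proof of Lemma 2

Assume that $\alpha(n)\le an^{-1/2}$. We use the inequality of VOLKONSKII and ROZANOV (1959). If complex variables $Y_0,\dots,Y_M$ of modulus at most one are determined by successive time intervals at distances at least $r$, then

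$$\Big|E\prod Y_i-\prod EY_i\Big|\le16M\alpha(r).\tag8$$

Put $\eta=1/24$. Let $\tau_n$ be the largest integer power of 2 not exceeding $n^{-1/2-\eta/4}$, so that $\frac14n^{-\eta/2}<n\tau_n^2\le n^{-\eta/2}$. For a bounded real function $\varphi$, define

$$S_n(\varphi)=\sum_{i=1}^n\varphi(X_i),\qquad D_n(\tau)=1-|Ee^{i\tau S_n(\varphi)}|^2,\qquad V_n(\varphi)=\frac{D_n(\tau_n)}{n\tau_n^2}.$$

We first show that fluctuation at one large sample size persists at all much larger sizes. We then find many test functions that fluctuate at that one size.

### 6.1. Persistence of fluctuations

**Lemma 3.** *For $0<v\le1$ there is an integer $\ell_0=\ell_0(a,v)$ with the following property. If $|\varphi|\le2$ and $V_{\ell_0}(\varphi)\ge2v$, then for all $n\ge\ell_0^2$ and all real $b$,*

$$P\big(|S_n(\varphi)-b|\ge\sqrt{vn}/20\big)\ge1/40.$$

**Proof.** Let $n$ be large and $n^{1-2\eta}\le\ell\le n^{1-\eta}$. Suppose that $V_\ell\ge u$, where $0<u\le2$, and let $\tau\le\tau_\ell$ be a power of 2. We have $D_\ell(\tau)=E\big(1-\cos\tau(S_\ell-S_\ell')\big)$ for an independent copy $S_\ell'$. Since $1-\cos2x\le4(1-\cos x)$, it follows that $D_\ell(\tau)\ge u\ell\tau^2$.

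Put $r=\lceil n^{1/4}\rceil$ and $M=\lfloor n/(\ell+r)\rfloor$. Then $M\le n^{2\eta}$ and

$$M\ell/n\ge1-r/\ell-\ell/n\ge1-3n^{-\eta}.$$

Split $1,\dots,n$ into $M$ stretches of length $\ell$, each followed by a gap of length $r$, and a remainder. Deleting the gaps changes the characteristic function by at most $2\tau Mr\le4\tau\sqrt n\,n^{-\eta}$. Apply (8) to the stretches and the remainder, noting that $M\alpha(r)\le an^{-\eta}$. This gives

$$|Ee^{i\tau S_n}|\le(1-D_\ell(\tau))^{M/2}+(4\tau\sqrt n+16a)n^{-\eta}.$$

For $x,y\in[0,1]$ and $z\ge0$, the inequality $x\le y+z$ implies $x^2\le y^2+2z$. Therefore

$$D_n(\tau)\ge1-\exp\{-un\tau^2(1-3n^{-\eta})\}-(8\tau\sqrt n+32a)n^{-\eta}.\tag9$$

Taking $\tau=\tau_n$ and using $1-e^{-x}\ge x-x^2/2$, we obtain

$$V_n\ge u-(40+128a)n^{-\eta/2}.\tag{10}$$

Now let $\ell_0$ be large and $n\ge\ell_0^2$. We claim that there are integers $\ell_0<\ell_1<\dots<\ell_J=n$ with

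$$\ell_j^{1-2\eta}\le\ell_{j-1}\le\ell_j^{1-\eta}.$$

Fix $\Delta$ with $-\log(1-\eta)<\Delta<-\frac12\log(1-2\eta)$. The interval $[\log\log\ell_0,\log\log n]$ has length at least $\log2>\Delta$, so it can be cut into equal parts of length between $\Delta$ and $2\Delta$. Round the corresponding sample sizes to integers. For large $\ell_0$, the increments of $\log\log\ell_j$ remain between $-\log(1-\eta)$ and $-\log(1-2\eta)$, as claimed.

For large $\ell_0$, we have $\ell_j\ge2\ell_{j-1}$, and the losses in (10) along this chain add up to at most $v$. Hence $V_\ell\ge v$ for $\ell=\ell_{J-1}$.

Let $\tau$ be the largest power of 2 not exceeding $(vn)^{-1/2}$. For large $\ell_0$, we have $\tau\le\tau_\ell$, because $\ell^{-1/2-\eta/4}\ge n^{-1/2+\eta/4}$. Also $vn\tau^2>1/4$ and $1-e^{-1/4}>1/5$. So (9), with $u=v$, gives $D_n(\tau)\ge1/5$ for large $\ell_0$. Finally,

$$\frac1{10}\le1-|Ee^{i\tau S_n}|\le E\min(2,\tau|S_n-b|)\le\frac1{20}+2P\Big(\tau|S_n-b|\ge\frac1{20}\Big).$$

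Since $1/\tau\ge\sqrt{vn}$, the lemma follows. ∎

### 6.2. Test functions

**Lemma 4.** *Let $B$ be open with $\mu(B)>0$, and let $\Lambda_1,\dots,\Lambda_k$, $k\ge0$, be real linear functionals on $C_c^\infty(\mathbb R^d)$. Put $v=\mu(B)/(40(k+1))$. For every $\ell\ge1$ there is $\varphi\in C_c^\infty(B)$ with*

$$|\varphi|\le1,\qquad\Lambda_1\varphi=\dots=\Lambda_k\varphi=0,\qquad V_\ell(\varphi)>2v.$$

**Proof.** Let $(X_1',\dots,X_\ell')$ be an independent copy of $(X_1,\dots,X_\ell)$. Let $\Omega_\delta$ be the event that the two samples share no point and that distinct points of the combined sample are more than $\delta$ apart. Ties within one sample are allowed. Since $\mu$ has no atoms, we can fix $\delta>0$ with $P(\Omega_\delta^c)<2v$.

Take finitely many disjoint open cubes $Q\subset B$ of positive mass and diameter at most $\delta$, with total mass at least $\mu(B)/2$. Cut each cube into $k+1$ open slabs of equal mass. In each slab take a smooth, compactly supported function with values in $[0,1]$ that equals 1 on at least half of the slab's mass.

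Some nonzero combination of these $k+1$ functions is annihilated by all the $\Lambda_i$. Scale it so that its largest coefficient has modulus one, and call it $\chi_Q$. The set $G=\bigcup_Q\{|\chi_Q|=1\}$ satisfies

$$\mu(G)\ge\frac{\mu(B)}{4(k+1)}=10v.$$

Let $\varphi=\sum_QU_Q\chi_Q$, where the $U_Q$ are independent and uniform on $[-1,1]$. Put $\tau=\tau_\ell$ and $w_Q=\sum_{i=1}^\ell(\chi_Q(X_i)-\chi_Q(X_i'))$. Since $|\sin x/x|\le\exp(-\min(x^2,1)/6)$, the average of $D_\ell(\tau)$ over the $U_Q$ is

$$E\Big(1-\prod_Q\frac{\sin\tau w_Q}{\tau w_Q}\Big)\ge E\Big(1-\exp\Big\{-\frac16\sum_Q\min(\tau^2w_Q^2,1)\Big\}\Big).$$

Let $W$ count the observations of both samples that fall in $G$. On $\Omega_\delta$, each cube contains at most one distinct point, and it comes from only one sample. If this point lies in $G$ and has multiplicity $q\le\ell$, then $|w_Q|=q$. In that case $\min(\tau^2w_Q^2,1)\ge\tau^2q$, because $\ell\tau^2\le1$. So the sum in the exponent is at least $\tau^2W$.

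Since $\tau^2W\le2$, we have $1-e^{-\tau^2W/6}\ge\tau^2W/8$. The average of $V_\ell(\varphi)$ is therefore at least

$$\frac{E(W1_{\Omega_\delta})}{8\ell}\ge\frac{\mu(G)-P(\Omega_\delta^c)}4>2v.$$

Some choice of the $U_Q$ gives the required function. ∎

### 6.3. The proof of Lemma 2

Suppose that $\sqrt n\,R(g_n)\le C$ along a subsequence, and take all limits along it. Fix an integer $J$ and disjoint open slabs $O_1,\dots,O_J$ of mass $1/J$. Put $v=1/(40(k+1)J)$, where $k$ is the order of $K$ for type (b) and $k=0$ for type (a). We shall prove that each slab $O$ satisfies

$$\liminf P\Big(\int_O|g_n-f|\ge\frac1{40}\sqrt{v/n}\Big)\ge\frac1{40}.\tag{11}$$

Summing over the slabs gives $C\ge J\sqrt v/1600$. This is false for large $J$, so (11) proves the lemma.

For $\varphi\in C_c^\infty$, put $\varphi_h(x)=\int\varphi(x+hy)K(y)\,dy$. Then $\int\varphi g_n=S_n(\varphi_h)/n$. If $|\varphi|\le1$ and $\varphi$ is supported in $O$, then $\int_O|g_n-f|\ge|\int\varphi(g_n-f)|$.

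*Type (a).* Take $\varphi$ from Lemma 4, with $B=O$ and $\ell=\ell_0(a,v)$. Since $\varphi_{h_n}\to\varphi$ uniformly, we eventually have $|\varphi_{h_n}|\le2$ and $V_{\ell_0}(\varphi_{h_n})\ge2v$. Lemma 3, applied to $\varphi_{h_n}$ with $b=n\int\varphi f$, gives (11).

*Type (b).* Let $\mu_n$ be the empirical measure. We first show that, for bounded measurable $w$,

$$E|(\mu_n-\mu)w|=o(n^{-1/4}).\tag{12}$$

The covariance of $w(X_0)$ and $w(X_i)$ is at most $4\|w\|_\infty^2\alpha(i)$ in modulus. So a sum of $j$ consecutive terms has variance $O(j^{3/2}\|w\|_\infty^2)$. In particular, $n^{1/4}(\mu_n-\mu)w$ is bounded in $L_2$, uniformly over $|w|\le1$.

Cut the sample into stretches of length $\lceil n^{3/4}\rceil$, the last possibly shorter. Consider the centered sum over the odd stretches, or over the even ones. By (8), making these stretches independent changes its characteristic function by $O(n^{1/4}n^{-3/8})\to0$. After this change its variance is $O(n^{1/4}n^{9/8})=o(n^{3/2})$. Hence $n^{1/4}(\mu_n-\mu)w\to0$ in probability, and the $L_2$ bound gives (12).

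Next we show that $H$ must be small. Let hats denote Fourier transforms. Choose $\xi$ with $\int(\xi\cdot y)^kK(y)\,dy\ne0$, short enough that $|\hat f(z\xi)|\ge1/2$ for $0\le z\le1$. The function

$$I(h)=\int_0^1|\hat K(hz\xi)-1|\,dz$$

is continuous and positive for $h>0$. It is asymptotic to a positive multiple of $h^k$ at zero, and it tends to 1 at infinity. So $I(h)\ge c\min(h^k,1)$ with $c>0$. From the identity $\hat g_n(\cdot)=\hat K(H\cdot)\hat\mu_n(\cdot)$ we get

$$\tfrac12I(H)\le\|g_n-f\|+\|K\|\int_0^1|\hat\mu_n(z\xi)-\hat f(z\xi)|\,dz.$$

By (12) and dominated convergence, the right side has expectation $o(n^{-1/4})$. Thus

$$H^k=o_P(n^{-1/4}).\tag{13}$$

Taylor's formula gives, uniformly in $x$ and $h>0$,

$$\varphi_h=\varphi+\sum_{j=k}^{2k-1}h^jP_j\varphi+O(h^{2k}),\qquad P_j\varphi(x)=\frac1{j!}\int(y\cdot\nabla)^j\varphi(x)\,K(y)\,dy.$$

Take $\varphi$ from Lemma 4, with $B=O$, $\ell=\ell_0(a,v)$ and the $k$ functionals $\varphi\mapsto\int(P_j\varphi)f$, $k\le j<2k$. Then

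$$\int\varphi(g_n-f)=(\mu_n-\mu)\varphi+\sum_{j=k}^{2k-1}H^j(\mu_n-\mu)P_j\varphi+O(H^{2k}).$$

By (12) and (13), all terms after the first are $o_P(n^{-1/2})$. Lemma 3, applied to the first term, gives (11). ∎
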